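# Small switching controls at a single point steer analytically forced Navier–Stokes flows on the torus to a steady state

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Navier–Stokes equations on the two- or three-dimensional torus are considered, with any viscosity and any time-independent, real-analytic body force of zero mean. It is shown that an arbitrarily small force, concentrated at one prescribed point and acting along one coordinate axis at a time, drives every finite-energy weak solution to one and the same steady state of the uncontrolled system as time tends to infinity. The control is a sampled-data feedback. In general the steady state is selected by the construction. For shear forces, such as Kolmogorov's, it can be taken to be the laminar flow. If it is hyperbolic, the control can be turned off in finite time and the convergence is exponential. The transient passes through a large mean velocity, and Lyapunov stability is not claimed.

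The linearization at a steady state need not be stabilizable from one point. The main step overcomes this by using the self-interaction of short pulses. It produces a small periodic input for which every solution of the same period, in a given ball, has a stabilizable linearization.

## 1. Introduction

We study the control of incompressible flows by a force acting at one point. On $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, $d\in\{2,3\}$, consider

$$\partial_ty-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=h+u(t)\delta_{x^0},\qquad \operatorname{div}y=0,\qquad y(0)=y_0. \tag{1.1}$$

The initial state belongs to the space $H$ of divergence-free $L^2$ fields, with no condition on the mean. The input $u(t)\in\mathbb R^d$ drives the $d$ Dirac actuators $e_j\delta_{x^0}$. We require

$$|u(t)|\le\varepsilon\quad\text{and}\quad |u(t)|_0\le1\qquad\text{for all }t\ge0, \tag{1.2}$$

where $|\cdot|_0$ counts nonzero components. Inputs with the second property are called *switching*.

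Azmi, Kunisch and Rodrigues [2] showed that linear nonautonomous parabolic equations can be stabilized by switching between finitely many Dirac actuators. There, the number of points is adapted to the size of the coefficients, and the input grows with the initial state. Linear dynamics imposes such restrictions. A point cannot act on an unstable mode whose adjoint eigenfunction vanishes there, and a bounded input cannot overcome exponential growth from large data. We show that for (1.1) the nonlinear dynamics removes both restrictions, at every Reynolds number.

### 1.1. Main results

A *steady state* is a smooth time-independent solution of (1.1) with $u=0$. It is *hyperbolic* if the linearization at it, on fields of zero mean, has no eigenvalue on the imaginary axis. A *sampled-data feedback* of period $T$ determines $u$ on $[nT,nT+T]$ from $y(0),y(T),\dots,y(nT)$. Weak solutions are of Leray–Hopf type once the singular response to the point force is subtracted; see Definition 2.4.

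**Theorem 1.1.** *Let $d\in\{2,3\}$, $\nu>0$, $x^0\in\mathbb T^d$ and $\varepsilon>0$. Let $h$ be time-independent, real-analytic and of zero mean. Then there are a steady state $\widehat y$ of zero mean and a sampled-data feedback with the following property. For every $y_0\in H$ the closed-loop system has a global weak solution, and every weak solution satisfies (1.2) and*

$$\lim_{t\to\infty}\big(|y(t)-\widehat y|_{L^2}+|u(t)|\big)=0. \tag{1.3}$$

*If $\widehat y$ is hyperbolic, the feedback can be chosen so that, along each solution, $u$ vanishes after a finite time and the convergence is exponential.*

For an $H^2$-open and dense set of such forces, all steady states of zero mean are hyperbolic (Remark 5.2). For shear forces the limit can be identified.

**Theorem 1.2.** *In Theorem 1.1, suppose also that $h$ depends only on $x_d$ and that $h\cdot e_d=0$. Then one can take for $\widehat y$ the laminar flow $(-\nu\Delta)^{-1}h$.*

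**Remark 1.3.** These are results on global asymptotic controllability. In Theorem 1.1 the state $\widehat y$ is not prescribed and may depend on $\varepsilon$. The feedback first builds up a large mean velocity, so it does not make $\widehat y$ Lyapunov stable. We give no estimate for the duration of the transient.

**Remark 1.4.** Linearizing at $\widehat y$ cannot give Theorem 1.2, even locally. Take $d=2$, $x^0=0$ and $h=\sin(2x_2)e_1$. For small $\nu$ there is an unstable adjoint eigenfunction $p$ with nonzero wave number in $x_1$ [18]. Since $\widehat y$ is odd, $p(x)-p(-x)$ is also such an eigenfunction. It is nonzero and vanishes at $x^0$. Hence the linearized system is not stabilizable.

### 1.2. Strategy

A weak force can accumulate any amount of momentum. At a suitable large mean velocity, one steady state attracts all flows with that mean. We go there first, and then bring the mean slowly back to zero along a branch of solutions provided by degree theory.

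The difficulty is that the branch may have many unstable modes, including modes invisible from $x^0$. We therefore add a small periodic train of pulses and follow a branch of periodic solutions instead. Roughly speaking, if an adjoint solution stays invisible after a pulse is added, then its symmetric gradient vanishes at $x^0$ to one more order. Iterating this fact rules out invisible modes.

### 1.3. Related literature

Dirac actuators for linear nonautonomous equations are treated in [14] and, with switching, in [2]. For switching point controls in one dimension see [24]. For local stabilization of flows by finitely many actuators, and the role of eigenvalue multiplicities, see [3, 4].

Global controllability with a number of inputs independent of the viscosity goes back to [1, 21], where the actuators are Fourier modes. Spatial localization was studied in [19]. Recently, global approximate controllability on the torus was obtained with finitely many smooth profiles in any open set [5], and the minimal number of localized actuators for semiglobal stabilization at rest was studied in [11]. The controllability results reach more targets than ours, and in short time. However, they use specially chosen profiles on open sets, and inputs not subject to a prescribed bound. We know of no earlier global result for these equations with a point actuator.

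Several of our ingredients are borrowed.

- The stabilizing effect of a large mean flow is due to Cyranka, Mucha, Titi and Zgliczyński [9].
- Slow motion along a branch of equilibria is the method of Coron and Trélat [8].
- Replacing an equilibrium by a better reference trajectory is Coron's return method [7]. Generic inputs with controllable linearization appear in [22] for finite-dimensional systems and in [13] for smooth actuators.
- Section 2 adapts pseudomeasure estimates [6, 15], the weak solutions of [12], and Yorke's lower bound for periods [23].

The main new part is Section 3. The Lie brackets used for smooth actuators are not defined for a Dirac force, and we replace them by the leading asymptotics of the response to a pulse.

### 1.4. Notation

The torus and the unit sphere $\mathbb S\subset\mathbb R^d$ carry normalized measures, so that $\widehat{\delta_0}(n)=1$. We write $[y]$ for the mean, $\langle\cdot,\cdot\rangle$ for the bilinear $L^2$ pairing, and $\langle n\rangle=(1+|n|^2)^{1/2}$. The Leray projection $\mathbb P$ has symbol $\mathbb P_\xi=I-\xi\otimes\xi/|\xi|^2$, with $\mathbb P_0=I$. We set

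$$E=H\cap H^4,\qquad E_0=\{v\in E\mid [v]=0\},\qquad Dp=\nabla p+(\nabla p)^{\top}.$$

Spaces are complexified when eigenvalues are discussed, and $0\in\mathbb N$. Standard facts on Leray–Hopf and strong solutions can be found in [20].

### 1.5. Contents

Section 2 constructs the solutions. Section 3 proves stabilizability along periodic solutions, and Section 4 turns it into a global feedback. The main theorems are proved in Section 5. Section 6 contains final comments.

## 2. Assumptions and functional setting

By translation and rescaling we take $x^0=0$ and $\nu=1$, and write $\delta=\delta_0$. The gradient part of $h$ is absorbed in the pressure. Thus the following holds throughout.

**Assumption 2.1.** The force $h$ is time-independent, real-analytic and divergence-free, and $[h]=0$.

With $A=-\Delta$ and $B(v,w)=\mathbb P((v\cdot\nabla)w)$, written in divergence form, the system reads

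$$\dot y+Ay+B(y,y)=h+\mathbb P(u\delta). \tag{2.1}$$

In particular $\frac{d}{dt}[y]=u$. The linearized operator and its transpose are

$$L_yq=Aq+B(y,q)+B(q,y),\qquad L_y^*p=Ap-\mathbb P((Dp)y).$$

Let $T\le1$. For a nonempty closed set $Z\subset[0,T]$, put $\varrho(t)=\operatorname{dist}(t,Z)^{1/2}$, and let $X_Z^a$ be the space with norm

$$\|f\|_a=\sup_{0\le t\le T}\ \sup_{n\in\mathbb Z^d}\ \langle n\rangle^ae^{\varrho(t)|n|}|\widehat f(t,n)|.$$

We write $X^a$ when $Z=[0,T]$. Elements of $X^2$ are bounded in $L^2$, and elements of $X^{7/2}$ are continuous in $x$. Let $\mathcal Gf(t)=\int_0^te^{-(t-s)A}f(s)\,ds$.

**Lemma 2.2.** *With constants independent of $T$ and $Z$,*

$$\|\mathcal Gf\|_{a+2}\le C\|f\|_a,\qquad \|\mathcal Gf\|_{a+1}\le C\sqrt T\|f\|_a,$$

$$\|fg\|_{a-1}\le C\|f\|_2\|g\|_a\quad(2\le a\le\tfrac{11}4),\qquad \|fg\|_a\le C\|f\|_4\|g\|_a\quad(0\le a\le4).$$

*The first two estimates also hold backward in time.*

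*Proof.* The first two follow from $(\varrho(t)-\varrho(s))|n|\le\frac12+\frac12|t-s||n|^2$. For the products, use $e^{\varrho|n|}\le e^{\varrho|l|}e^{\varrho|n-l|}$ and

$$\sum_l\langle l\rangle^{-2}\langle n-l\rangle^{-a}\le C\langle n\rangle^{1-a},\qquad \sum_l\langle l\rangle^{-4}\langle n-l\rangle^{-a}\le C\langle n\rangle^{-a}.$$

These hold for $d\le3$, by splitting into the regions $|l|\le|n|/2$, $|n-l|\le|n|/2$, and the rest. ∎

Put $J=(T/3,2T/3)$. Let $\mathcal U$ be the set of continuous inputs on $[0,T]$ that vanish outside $J$ and satisfy $|u|_\infty<\varepsilon_0$.

**Lemma 2.3.** *For every sufficiently small $\kappa>0$ there is $\varepsilon_0>0$ with the following property. Given $R>1$, let $T$ be small enough, depending on $\kappa,R,h$. Let $|v|_E<R$, $u\in\mathcal U$, $Z\supset\{0\}\cup\operatorname{supp}u$, and $y^0=e^{-tA}v+\mathcal Gh$.*

*(a) Equation (2.1) has a unique solution with $y(0)=v$ and $\|y-y^0\|_2\le\kappa$. On inputs supported in $Z$, the map $(v,u)\mapsto y\in X^2_Z$ is analytic. Its first two derivatives are bounded independently of $Z$.*

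*(b) If also $T\in Z$, then for $p_T\in E$ and $f\in X_Z^{3/2}$ the problem*

$$-\dot p+L_y^*p=\mathbb Pf,\qquad p(T)=p_T, \tag{2.2}$$

*has a unique solution in $X_Z^{7/2}$. It depends continuously on the data, and $\|p\|_{7/2}\le C(|p_T|_E+\|f\|_{3/2})$ with $C$ independent of $Z$.*

*(c) If $u=0$ and $y(T)=v$, then $v$ is a steady state.*

*Proof.* By analyticity of $h$, we have $\|y^0\|_4\le C(R,h)$ for small $T$. Also $\|u\delta\|_0=|u|_\infty$. The remainder $\widetilde y=y-y^0$ solves

$$\widetilde y=\mathcal G\big(\mathbb P(u\delta)-B(y^0+\widetilde y,y^0+\widetilde y)\big).$$

By Lemma 2.2, the terms containing $y^0$ carry a factor $\sqrt T$, and $\|\mathcal GB(f,g)\|_2\le C\|f\|_2\|g\|_2$. The right-hand side is therefore a quadratic map that contracts the ball of radius $\kappa$, uniformly in $Z$. This gives (a).

In (b), the backward Duhamel integral of $\mathbb P((Dp)y)$ has $X_Z^{7/2}$-norm at most $C(\sqrt T\|y^0\|_4+\kappa)\|p\|_{7/2}$. So a Neumann series applies.

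For (c), when $u=0$ the contraction also works in $X^4$. Hence $|y|_{L^\infty}\le C(R,h)$ uniformly in small $T$. The periodic solution is smooth, and $q=\dot y$ has zero time average and solves $\dot q+L_yq=0$. Expand in Fourier series in $(t,x)$. For $|\omega|\ge2\pi/T$ we have $|n|\,\big|i\omega+|n|^2\big|^{-1}\le\sqrt T$. Thus $|q|_{L^2}\le2\sqrt T|y|_{L^\infty}|q|_{L^2}$, and $q=0$ for small $T$. ∎

Away from $Z$, the state $y$ and the solution $p$ with $f=0$ are analytic in $x$ and smooth in $(t,x)$. For bounded $p_T$, all their derivatives are bounded in terms of the distance to $Z$. In particular, the *period map*

$$\Pi(v,u)=y(T)$$

is analytic, its range is bounded in every $H^m$, and $\partial_v\Pi$ is compact on $E$. For the solution of (2.2) with $f=0$,

$$\langle\Pi'(v,u)(v',\phi),p_T\rangle=\langle v',p(0)\rangle+\int_0^T\phi(t)\cdot p(t,0)\,dt. \tag{2.3}$$

To see this, differentiate $\langle q,p\rangle$ in Fourier variables, where $q\in X^2$ solves the linearized equation. All sums converge absolutely, since $\sum\langle n\rangle^{-7/2}<\infty$.

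We now turn to large data. Let $w$ be the solution in Lemma 2.3 for $v=0$ and with $h$ replaced by zero. Then $\|w\|_2\le\kappa$.

**Definition 2.4.** A *weak solution* on $[0,T]$ is a sum $y=w+z$, where $z\in L^2(0,T;H^1)$ is weakly continuous in $H$ and solves

$$\dot z+Az+B(z,z)+B(w,z)+B(z,w)=h,\qquad z(0)=y_0.$$

We also require, for $s=0$ and almost every $s$, and for all $t\ge s$,

$$|z(t)|_{L^2}^2+2\int_s^t|\nabla z|_{L^2}^2\le|z(s)|_{L^2}^2+2\int_s^t\big(\langle h,z\rangle+\langle(z\cdot\nabla)z,w\rangle\big).$$

Global weak solutions are concatenations of such solutions over the intervals $[nT,nT+T]$.

For $u=0$ these are Leray–Hopf solutions with the strong energy inequality.

**Lemma 2.5.** *If $\kappa$ is small enough, a weak solution exists for all $y_0\in H$ and $u\in\mathcal U$. If $|y_0|_E<R$, it is unique and equals the solution of Lemma 2.3.*

*Proof.* The Fourier coefficients of $w$ are dominated by $\kappa$ times those of the Green function of $1-\Delta$, and this function is $O(|x|^{-1})$. Hardy's inequality, applied to the function with coefficients $|\widehat z(n)|$, gives

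$$|w\otimes z|_{L^2}\le C\kappa|z|_{H^1}\le\tfrac14|z|_{H^1}. \tag{2.4}$$

So the quadratic form $\int(|z|_{H^1}^2-\langle(z\cdot\nabla)z,w\rangle)\,dt$ is continuous and coercive on $L^2H^1$, hence weakly lower semicontinuous. The usual Galerkin construction gives existence.

For the solution of Lemma 2.3, the field $z=y-w$ solves the linear equation $\dot z+Az+B(y,z)+B(z,w)=h$. By Lemma 2.2, this equation is uniquely solvable both in $X^2$ and in $X^{11/4}$. Thus $z\in L^\infty H^1$ and $\dot z\in L^\infty H^{-1}$, so $y$ is a weak solution.

If $w+z+q$ is another one, the standard weak–strong computation gives

$$|q(t)|_{L^2}^2+2\int_0^t|\nabla q|_{L^2}^2\le2\int_0^t\langle(q\cdot\nabla)q,z+w\rangle .$$

Use (2.4) for $w$, and $z\in L^\infty L^6$ with interpolation for $z$. Gronwall's lemma gives $q=0$. ∎

From now on $\kappa$ and $\varepsilon_0$ are fixed, and $T$ is chosen after $R$ as in Lemma 2.3.

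## 3. Stabilizability along periodic solutions

### 3.1. Auxiliary results

Call a smooth field $p$ *$k$-flat* if $p(0)=0$ and $Dp(x)=O(|x|^k)$. Let $\mathcal Q_k$ be the space of homogeneous $\mathbb C^d$-valued polynomials of degree $k$. For $k=1$ we admit only $Q(\xi)=\Sigma\xi$ with $\Sigma$ symmetric. The functionals

$$\ell_Q(p)=\sum_i\big(Q_i(\partial)p_i\big)(0),\qquad Q\in\mathcal Q_k,$$

vanish on $k$-flat fields. For $k\ge2$ this follows from

$$2\partial_i\partial_jp_l=\partial_i(Dp)_{jl}+\partial_j(Dp)_{il}-\partial_l(Dp)_{ij}. \tag{3.1}$$

For a symmetric matrix polynomial $S$ and vector polynomials $Q,Q'$, define

$$\mathcal J_S(Q,Q')=\int_{\mathbb S}\mathbb P_\xi Q(\xi)\cdot S(\partial_\xi)\frac{\mathbb P_\xi Q'(\xi)}{1+|\xi|^2}\,d\xi .$$

Fix a pulse profile $\psi=\psi_0'$, where $0\le\psi_0\in C_c^\infty(-1,1)$ and $\psi_0\ne0$.

**Lemma 3.1.** *Let $k\in\mathbb N$, $K=k+3$, $e\in\mathbb R^d$, $c>0$, and $[t_0-2s_0,t_0+2s_0]\subset J$ with $s_0>0$. For $\tau$ in a sequence tending to zero, let $(y,p)$ be given by Lemma 2.3, with $f=0$ and $|p_T|_E\le1$. Suppose that on this interval the input equals*

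$$\eta\,\psi\big((t-t_0)/\tau\big)e,\qquad c\tau^K\le\eta\le\tau^K.$$

*Assume that $p(t)$ is $k$-flat for $\tau\le|t-t_0|\le s_0$, and that $p\to p_\infty$ in $X^{7/2}$. Then $p_\infty$ is smooth near $t_0$, and the Taylor term $S$ of degree $k$ of $Dp_\infty(t_0)$ at $x=0$ satisfies*

$$\mathcal J_S(Q,e)=\mathcal J_S(e,Q)=0\qquad\text{for all }Q\in\mathcal Q_k. \tag{3.2}$$

*Proof.* Shift time so that $t_0=0$, and put $I_0=[-s_0,s_0]$. Let $Z$ consist of the endpoints of the period, the support of the input, and $[-\tau,\tau]$. Constants are independent of $\tau$. For $2\tau\le|t|\le s_0$ we have $\varrho(t)\ge\sqrt\tau$, so

$$|f(t)|_{C^k}\le C\tau^{-k/2}\|f\|_{7/2}. \tag{3.3}$$

*Step 1: expansion in the pulse amplitude.* Let $\bar y$ be the solution with the same initial state and with this pulse removed, and put $L=L_{\bar y}$. By Lemma 2.3(a), $y-\bar y=\eta w+O(\eta^2)$ in $X^2_Z$, where now

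$$\dot w+Lw=\psi(t/\tau)\mathbb P(e\delta),\qquad w=0\ \text{ for }t<-\tau,\qquad \|w\|_2\le C.$$

For $t\le s_0$, let $\bar p$ solve $-\partial_t\bar p+L^*\bar p=0$ with $\bar p(s_0)=p(s_0)$. Both $\bar y$ and $\bar p$ are bounded in $C^\infty(I_0\times\mathbb T^d)$.

The difference $p-\bar p$, extended by zero for $t>s_0$, solves (2.2) along $\bar y$ with source $\mathbf 1_{t<s_0}(Dp)(y-\bar y)$. Hence $\|p-\bar p\|_{7/2}\le C\eta$. In particular $\bar p\to p_\infty$ in $C^\infty(I_0\times\mathbb T^d)$.

By flatness and (3.3), the derivatives of $D\bar p$ of order less than $k$ at $x=0$ are $O(\eta\tau^{-k/2})$ for $2\tau\le|t|\le s_0$. The same bound holds for $|t|\le2\tau$. Indeed, Lagrange interpolation at the times $2\tau,\dots,(K+1)\tau$ has error $O(\tau^K)=O(\eta)$.

Subtract from $D\bar p(t)$ a trigonometric polynomial with these derivatives, of fixed degree and with coefficients $O(\eta\tau^{-k/2})$. The resulting matrix field $g$ is $O(|x|^k)$ on $I_0$. Define $r$ by

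$$-\dot r+L^*r=\mathbb P(gw),\qquad r(s_0)=0.$$

For $t\le s_0$ we have $(Dp)(y-\bar y)=\eta gw+O(\eta^2\tau^{-k/2})$ in $X_Z^{3/2}$. Therefore

$$p=\bar p+\eta r+O(\eta^2\tau^{-k/2})\quad\text{in }X_Z^{7/2}. \tag{3.4}$$

Let $\theta=\theta_0^{(2K)}$, where $\theta_0\ge0$ is a nonzero test function supported either in $(-3,-2)$ or in $(2,3)$. Apply $\int\theta(t/\tau)\ell_Q(\cdot)\,dt$ to (3.4). The left-hand side gives zero. The term with $\bar p$ is $O(\tau^{2K})$, by integration by parts. Using (3.3) for the remainder, we obtain

$$\mathcal I:=\int\theta(t/\tau)\ell_Q(r)\,dt=O(\tau^{K-k})=O(\tau^3). \tag{3.5}$$

We shall compute $\mathcal I$ at the larger order $\beta^2$, where $\beta=\tau^{(6-d)/4}$.

*Step 2: removal of the background flow.* Let $w_0,q_0$ vanish at $t=-s_0$ and solve

$$\dot w_0+Aw_0=\psi(t/\tau)\mathbb P(e\delta),\qquad \dot q_0+Aq_0=\theta(t/\tau)\mathbb P\ell_Q.$$

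Put $\Psi(t,\rho)=\int_{-\infty}^te^{-(t-s)\rho}\psi(s)\,ds$, and define $\Theta$ likewise from $\theta$. Then

$$\widehat w_0(t,n)=\tau\Psi(t/\tau,\tau|n|^2)\mathbb P_ne,\qquad \widehat q_0(t,-n)=i^k\tau\Theta(t/\tau,\tau|n|^2)\mathbb P_nQ(n).$$

Since $\psi$ and $\theta$ have zero integral, Plancherel's theorem in $t$ gives

$$|\rho^j\partial_\rho^j\Psi(\cdot,\rho)|_{L^2(\mathbb R)}+|\rho^j\partial_\rho^j\Theta(\cdot,\rho)|_{L^2(\mathbb R)}\le C_j(1+\rho)^{-1}. \tag{3.6}$$

Let $m_j(x)=i(e^{-ix_j}-1)=x_j+O(x_j^2)$. Multiplication by $m_j$ acts on Fourier coefficients as $i$ times a forward difference. Thus (3.6) yields

$$|\widehat{m^\alpha w_0}(\cdot,n)|_{L^2_t}\le\frac{C\tau^{3/2}\langle n\rangle^{-|\alpha|}}{1+\tau|n|^2},\qquad |\widehat q_0(\cdot,n)|_{L^2_t}\le\frac{C\tau^{3/2}\langle n\rangle^{k}}{1+\tau|n|^2}. \tag{3.7}$$

Set $N_{s,j}(f)=\sum_{|\alpha|\le j}|m^\alpha f|_{L^2(I_0;H^{s+|\alpha|})}$. Summing (3.7) and using $d\le3$, we get, for each $j$,

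$$N_{0,j}(w_0)+|q_0|_{L^2H^{-k}}=O(\beta),\qquad N_{-1,j}(w_0)+|q_0|_{L^2H^{-k-1}}=o(\beta). \tag{3.8}$$

The operator $L-A$ is $\mathbb P$ composed with a first-order differential operator with smooth coefficients. Each commutator with an $m_j$ lowers the order of these operators, and of $A$, by one. Maximal $L^2$-regularity and induction on $j$ therefore show that

$$N_{0,j}(q)\le CN_{-2,j}(\dot q+Lq)\qquad\text{if }q(-s_0)=0.$$

For $q=w-w_0$ this gives $N_{0,k}(w-w_0)\le CN_{-1,k}(w_0)=o(\beta)$.

The $m_j$ vanish simultaneously only at the origin. So we can write

$$g=\sum_{|\alpha|=k}S_\alpha(t)m^\alpha+\sum_{|\alpha|=k+1}g_\alpha m^\alpha,$$

where the $S_\alpha(t)$ are Taylor coefficients of $g(t)$, and the $g_\alpha$ are bounded in $C^\infty_x$. By (3.8),

$$gw=\sum_{|\alpha|=k}S_\alpha m^\alpha w_0+o(\beta)=O(\beta)\quad\text{in }L^2H^k.$$

Hence $r=O(\beta)$ in $L^2H^{k+2}\cap H^1H^k$. Pairing the equations for $q_0$ and $r$, and using (3.8) again, gives

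$$\mathcal I=\int_{I_0}\langle q_0,gw+(Dr)\bar y\rangle\,dt=\sum_{|\alpha|=k}\int_{I_0}\langle q_0,S_\alpha m^\alpha w_0\rangle\,dt+o(\beta^2).$$

*Step 3: the scaling limit.* Rescale time by $\tau$ and put $\xi=\sqrt\tau\,n$. The last sum, divided by $\beta^2$, becomes a Riemann sum in which difference quotients converge to derivatives for $\xi\neq0$. After integration in time its integrand is dominated by $C(1+|\xi|^2)^{-2}$, by (3.7). The bounded coefficients $S_\alpha(\tau t)$ converge to those of $S$. So (3.5) implies

$$\int_{\mathbb R^d}\int_{\mathbb R}\Theta(t,|\xi|^2)\mathbb P_\xi Q(\xi)\cdot S(\partial_\xi)\big(\Psi(t,|\xi|^2)\mathbb P_\xi e\big)\,dt\,d\xi=0. \tag{3.9}$$

Write $\widetilde f(\rho)=\int e^{s\rho}f(s)\,ds$. If $\theta$ is supported before $\psi$, then

$$\int\Theta(t,\rho)\Psi(t,\rho')\,dt=\frac{\widetilde\theta(\rho)\widetilde\psi(-\rho)}{\rho+\rho'}.$$

By homogeneity, (3.9) becomes

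$$\mathcal J_S(Q,e)\int_0^\infty\widetilde\theta(\rho)\widetilde\psi(-\rho)\rho^{d/2-2}\,d\rho=0.$$

Here $\widetilde\theta(\rho)\widetilde\psi(-\rho)=\rho^{2K+1}\widetilde\theta_0(\rho)\widetilde\psi_0(-\rho)$ is positive and decays exponentially. Thus $\mathcal J_S(Q,e)=0$.

If $\theta$ is supported after $\psi$, first move $S(\partial_\xi)$ to the other factor in (3.9). By (3.6), the boundary integrands are $O(|\xi|(1+|\xi|^2)^{-2})$ after integration in time. They contribute nothing at zero or infinity. The same computation with the two factors exchanged gives $\mathcal J_S(e,Q)=0$. ∎

Let $\mathcal P_k$ be the space of complex divergence-free homogeneous polynomial fields $P$ of degree $k+1$. For $k\ge3$ we also require $\Delta\operatorname{curl}P=0$.

**Lemma 3.2.** *If $P\in\mathcal P_k$ and $S=DP$ satisfies (3.2) for all $e\in\mathbb C^d$, then $S=0$.*

*Proof.* Put $\zeta=e_1+ie_2$ and $z=\zeta\cdot x$. Under $O(d)$, the space $\mathcal P_k$ is a sum of pairwise inequivalent irreducible modules. These are the rigid rotations when $k=0$, and the modules generated by

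$$\begin{aligned}
P_1&=z^{k+1}\zeta,\\
P_2&=z^{k-1}\big((k+d)|x|^2\zeta-2zx\big)&&(k\ge1),\\
P_3&=z^k(ze_3-x_3\zeta)&&(k\ge1,\ d=3),\\
P_4&=|x|^2\Omega x,\quad \Omega^\top=-\Omega\neq0&&(k=2).
\end{aligned}$$

For $d=2$, this is seen from the stream function. Its admissible monomials are $z^{k+2}$, $z^{k+1}\bar z$, their conjugates, and $|z|^4$ when $k=2$.

For $d=3$, the fields $P_1,P_3,P_2$ are highest weight vectors of modules of dimensions $2k+5$, $2k+3$, $2k+1$. If $k\ge3$, then $\Delta P$ is the gradient of a harmonic polynomial of degree $k$. The harmonic divergence-free fields of degree $k+1$ form a space of dimension $4k+8$. So $\dim\mathcal P_k\le6k+9$, and the list is complete. For $k=0,1,2$ the dimensions are $8,15,24$, again matching the list.

The fields satisfying the hypothesis form an $O(d)$-invariant subspace, and $DP=0$ for rigid rotations. It therefore suffices to show that none of $P_1,\dots,P_4$ satisfies the hypothesis.

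Write $\xi_\pm=\xi_1\pm i\xi_2$, $r=\xi_+\xi_-$ and $\partial_\zeta=\zeta\cdot\nabla_\xi$. For a function $f$ of $\rho=|\xi|^2$, put $f_j=(-2\partial_\rho)^jf$. We use the rules

$$\nabla f_j=-f_{j+1}\xi,\qquad \partial_\zeta\xi_+=0,\qquad \partial_\zeta\xi_-=2,\qquad \Delta(\xi_+^kf)=\xi_+^k\big(\rho f_2-(d+2k)f_1\big).$$

For $F=1/(1+\rho)$ and $G=F/\rho$,

$$a_j:=F_j(1)=\tfrac12j!,\qquad b_j:=G_j(1)=j!\,(2^j-\tfrac12),\qquad b_j=a_j+2jb_{j-1}\quad(j\geq1).$$

The field to be differentiated in $\mathcal J_S(Q,e)$ is

$$W=Fe-G(\xi\cdot e)\xi,\qquad\text{with}\quad \operatorname{div}W=-(d-1)G\,\xi\cdot e.$$

In the first three cases we take $Q=(-\xi_-)^k\bar\zeta\in\mathcal Q_k$. On $\mathbb S$ we then have $\mathbb P_\xi Q=(-\xi_-)^k\mathbf m$, where $\mathbf m=\bar\zeta-\xi_-\xi$ satisfies $\mathbf m\cdot\xi=0$ and $\mathbf m\cdot\zeta=2-r$. Derivatives below are evaluated on $\mathbb S$, where $0\le r\le1$.

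*Case 1.* Here $S=2(k+1)z^k\zeta\otimes\zeta$. For $e=\bar\zeta$ we have $\zeta\cdot W=2F-Gr$, so $\partial_\zeta^k(\zeta\cdot W)=(-\xi_+)^k(a_k+(1-r)b_k)$. Hence

$$\mathcal J_S(Q,e)=2(k+1)\int_{\mathbb S}r^k(2-r)\big(a_k+(1-r)b_k\big)>0.$$

*Case 2.* Here $S=2(k+d)(k-1)S_1+2dS_2-4S_3$, with

$$S_1=z^{k-2}|x|^2\zeta\otimes\zeta,\qquad S_2=z^{k-1}(x\otimes\zeta+\zeta\otimes x),\qquad S_3=z^kI.$$

The first term is absent for $k=1$. Take $e=\zeta$, so that $\zeta\cdot W=-G\xi_+^2$. The three quantities $\mathbf m\cdot S_i(\partial)W$ equal $(-\xi_+)^k(2-r)$ times, respectively,

$$db_{k-1}-a_k,\qquad (k+d)b_{k-1},\qquad a_k+kb_{k-1}.$$

Therefore

$$\mathcal J_S(Q,e)=k!\Big((2^k-1)\big(d(k+d)-2\big)-(k+d)(k-1)-2\Big)\int_{\mathbb S}r^k(2-r).$$

Since $2^k-1\ge k$ and $d(k+d)-2\ge k+d$, the bracket is at least $k+d-2>0$.

*Case 3.* Here $S=kz^k(\zeta\otimes e_3+e_3\otimes\zeta)-2kz^{k-1}x_3\,\zeta\otimes\zeta$. For $e=e_3$ we have $W_3=F-G\xi_3^2$ and $\zeta\cdot W=-G\xi_+\xi_3$. This gives

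$$\mathbf m\cdot S(\partial)W=k(-\xi_+)^k\big((2-r)(a_k-2b_{k-1})+2\xi_3^2b_k\big).$$

Using $r=1-\xi_3^2$ and $\int_{\mathbb S}r^k\xi_3^2=(2k+3)^{-1}\int_{\mathbb S}r^k$, we find

$$\mathcal J_S(Q,e)=\frac{k!\,(k^2+3k+4-2^{k+2})}{2k+3}\int_{\mathbb S}r^k.$$

This is negative for $k\ge2$, but zero for $k=1$. For $k=1$ we use the other relation in (3.2). The field $V=F\mathbb P_\xi Q$ has $V_3=G\xi_-^2\xi_3$ and $\zeta\cdot V=\xi_-(Gr-2F)$. So

$$\partial_\zeta V_3=\xi_3\xi_-(2-\tfrac32r),\quad \partial_\zeta(\zeta\cdot V)=3r-2-\tfrac32r^2,\quad \partial_3(\zeta\cdot V)=\xi_3\xi_-(1-\tfrac32r).$$

Since $\zeta\cdot\mathbb P_\xi e_3=-\xi_+\xi_3$ and $e_3\cdot\mathbb P_\xi e_3=r$, we obtain

$$\mathcal J_S(e_3,Q)=\int_{\mathbb S}\big(\tfrac32r^2-2r\big)<0.$$

*Case 4.* Here $S=2(x\otimes\Omega x+\Omega x\otimes x)$, and

$$S(\partial)W=2\nabla\big((\Omega\nabla)\cdot W\big)+2\Omega\nabla\operatorname{div}W.$$

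The function $(\Omega\nabla)\cdot W=(F_1-G)\,\xi\cdot\Omega e$ vanishes on $\mathbb S$. Its gradient is normal to $\mathbb S$ and does not contribute. Also $\nabla\operatorname{div}W=-\frac{d-1}2(e-3(\xi\cdot e)\xi)$. For $Q=|\xi|^2e'$ this gives

$$\mathcal J_S(Q,e)=\frac{(d-1)(4-d)}d\;e'\cdot\Omega e,$$

which is nonzero for suitable $e,e'$. ∎

### 3.2. Removing hidden modes by pulses

Suppose $\Pi(v,u)=v$, and put $M=\partial_v\Pi(v,u)$. The corresponding periodic solution is smooth near both ends of the period. By parabolic smoothing, eigenvectors of $M^*$ with nonzero eigenvalue are smooth. By (2.3), $M^*p_T=p(0)$, where $p$ solves (2.2) with $f=0$.

**Definition 3.3.** Let $I\subset J$ be an open interval and let $\Lambda\subset(0,1]$ be compact. A *hidden mode* of $u\in\mathcal U$ for $(\Lambda,I)$ is a tuple $(\lambda,v,\mu,p_T)$ such that

$$\lambda\in\Lambda,\quad |v|_E\le R-1,\quad \Pi(v,\lambda u)=v,\quad |\mu|\ge1,\quad |p_T|_E=1,$$

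and the associated adjoint solution satisfies $p(0)=\mu p_T$ and $p(t,0)=0$ for all $t\in I\setminus\operatorname{supp}u$.

Hidden modes have the following *compactness property*. The states $v$ are bounded in every $H^m$, being values of $\Pi$. By parabolic regularity on $[0,T/6]$, so are the fields $p(0)=\mu p_T$. Thus $\mu$ is bounded, and $(v,p_T)$ is precompact in $E\times E$.

Consequently, if inputs converge uniformly in $\mathcal U$, their hidden modes converge along a subsequence, and the adjoint solutions converge in $X^{7/2}$. At times in $J$ that stay away from the supports of the inputs, the convergence holds in $C^\infty(\mathbb T^d)$.

**Lemma 3.4.** *Let $u\in\mathcal U$ vanish on $I$, and let $0<\epsilon<\varepsilon_0$. There is a continuous switching input $\phi$, compactly supported in $I$, with $\int\phi=0$ and $|\phi|_\infty<\epsilon$, such that $u+\phi$ has no hidden mode for $(\Lambda,I)$.*

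*Proof.* Let $\mathcal V$ be the set of inputs $\phi$ with the listed switching, support, mean and size properties. Let $\mathcal Z_k(\phi)$ be the compact set of hidden modes of $u+\phi$ for which $p(t)$ is $k$-flat at all $t\in I\setminus\operatorname{supp}\phi$.

Suppose the assertion fails. Then $\mathcal Z_0(\phi)\ne\emptyset$ for all $\phi\in\mathcal V$. We show by induction that $\mathcal Z_k(\phi)\ne\emptyset$ for all $k$ and all $\phi\in\mathcal V$.

Assume this for $k$, and fix $\phi$. Choose disjoint countable dense subsets $\mathcal T_1,\dots,\mathcal T_d$ of $I\setminus\operatorname{supp}\phi$. Given finitely many distinct times $t_i\in\mathcal T_{j_i}$, put

$$\phi_\tau(t)=\phi(t)+\tau^{k+3}\sum_i\psi\big((t-t_i)/\tau\big)e_{j_i}.$$

For small $\tau$ this input belongs to $\mathcal V$. Choose a mode in $\mathcal Z_k(\phi_\tau)$, and let $\tau\to0$ along a sequence for which these modes converge. The limit is $k$-flat at all times in $I\setminus\operatorname{supp}\phi$ other than the $t_i$, and at the $t_i$ by continuity. So it belongs to $\mathcal Z_k(\phi)$. By Lemma 3.1, it satisfies (3.2) at each $t_i$ with $e=e_{j_i}$.

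These are closed conditions on $\mathcal Z_k(\phi)$. By compactness, one mode satisfies them on all of $\mathcal T_1,\dots,\mathcal T_d$. By continuity in $t$ and linearity in $e$, it satisfies (3.2) for all $t\in I\setminus\operatorname{supp}\phi$ and all $e\in\mathbb C^d$.

Let $P$ be the Taylor term of degree $k+1$ of $p(t)$ at such a time. We claim that $P\in\mathcal P_k$. Only $k\ge3$ needs an argument. By (3.1), $\operatorname{curl}p$ is a function of $t$ plus $O(|x|^k)$. Moreover,

$$-\partial_t\operatorname{curl}p-\Delta\operatorname{curl}p=\operatorname{curl}((Dp)y)=O(|x|^{k-1}).$$

The terms of degree $k-2$ give $\Delta\operatorname{curl}P=0$, as claimed. Lemma 3.2 now gives $DP=0$. Hence the mode belongs to $\mathcal Z_{k+1}(\phi)$, and the induction is complete.

The nested compact sets $\mathcal Z_k(0)$ have a common element. For this mode and $t\in I$, the analytic function $Dp(t)$ vanishes to infinite order at the origin. Thus $Dp(t)=0$, so the periodic field $p(t)$ is constant. Since $p(t,0)=0$, it is zero. Solving the adjoint equation from time $t$ down to time zero gives $\mu p_T=0$, a contradiction. ∎

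### 3.3. Stabilizability by switching inputs

Given a switching input $u_\star$, call a fixed point $v$ of $\Pi(\cdot,\lambda u_\star)$ *stabilizable* if there are a finite-dimensional space $\mathcal F$ of continuous inputs supported in $J$, and an operator $\mathcal K\in\mathcal L(E,\mathcal F)$, such that:

- $\lambda'u_\star+\phi$ is switching for all $\lambda'\in\mathbb R$ and $\phi\in\mathcal F$;
- the operator $\partial_v\Pi+\partial_u\Pi\,\mathcal K$, evaluated at $(v,\lambda u_\star)$, has spectral radius less than one.

**Theorem 3.5.** *Under Assumption 2.1, let $R,T$ be as in Lemma 2.3 and let $0<\epsilon<\varepsilon_0$. There is a switching input $u_\star\in\mathcal U$ with $|u_\star|_\infty\le\epsilon$, $\int u_\star=0$ and $J\not\subset\operatorname{supp}u_\star$ that has the following property. For every $\lambda\in(0,1]$, every fixed point $v$ of $\Pi(\cdot,\lambda u_\star)$ with $|v|_E\le R-1$ is stabilizable.*

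*Proof.* Choose disjoint open intervals $I_1,I_2,\dots\subset J$, and put $\Lambda_m=[1/m,1]$. Apply Lemma 3.4 successively to find $\phi_m$, supported in $I_m$, such that $\phi_1+\dots+\phi_m$ has no hidden mode for $(\Lambda_m,I_m)$. By compactness, this property survives sufficiently small changes of the input outside $I_m$. If the norms of the $\phi_m$ decrease fast enough, then $u_\star=\sum\phi_m$ has no hidden mode for any $(\Lambda_m,I_m)$.

Fix $(v,\lambda)$. The compact operator $M^*$ has finitely many eigenvalues with $|\mu|\ge1$, each of finite multiplicity. On each of these eigenspaces, the functionals

$$p_T\mapsto e_j\cdot p(t,0),\qquad t\in J\setminus\operatorname{supp}u_\star,\quad 1\le j\le d,$$

have no common zero other than $p_T=0$. Finitely many of them suffice, and their times can be made distinct by a small perturbation. Replace each evaluation by integration against a narrow bump times $e_j$. Take the bumps with supports disjoint from each other and from $\operatorname{supp}u_\star$, and let $\mathcal F$ be the span of these inputs.

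By (2.3), no eigenvector of $M^*$ with $|\mu|\ge1$ annihilates $\partial_u\Pi\,\mathcal F$. By the Hautus test, the linearized system is therefore controllable on the finite-dimensional quotient of $E$ by the stable subspace of $M$. Pole placement on this quotient gives $\mathcal K$. ∎

## 4. Global steering along a return path

### 4.1. Large mean flow

The next lemma is a variant of the results of [9].

**Lemma 4.1.** *(a) There is a steady state with any given mean. There is $R_0$ such that all steady states satisfy $|y-[y]|_E\le R_0$.*

*(b) There is a steady state $y_*$ with*

$$|\nabla y_*|_{L^\infty}\le\tfrac12. \tag{4.1}$$

*(c) If a steady state satisfies (4.1), then every uncontrolled weak solution with mean $[y_*]$ is eventually smooth and tends to $y_*$ in $E$. The spectrum of $L_{y_*}$ on fields of zero mean lies in $\operatorname{Re}\mu\ge\frac12$.*

*Proof.* For a steady state with mean $U$, the field $v=y-U$ solves $(A+U\cdot\nabla)v+B(v,v)=h$. The energy estimate gives $|\nabla v|_{L^2}\le|h|_{L^2}$. Since $\big||n|^2+iU\cdot n\big|\ge|n|^2$, the usual elliptic bootstrap is uniform in $U$. Existence follows by the Leray–Schauder theorem. This proves (a).

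For (b), take $U=se$, where $e\cdot n\ne0$ for all $n\in\mathbb Z^d\setminus\{0\}$. The equation bounds $s\,e\cdot\nabla v$ in $H^2$. So each Fourier coefficient of $v$ tends to zero as $s\to\infty$. By the bound in $H^4$, we get $v\to0$ in $C^1$.

For (c), put $q=y-y_*$. The relative energy inequality, (4.1) and Poincaré's inequality give

$$|q(t)|_{L^2}^2+\int_0^t|\nabla q|_{L^2}^2\le|q(0)|_{L^2}^2.$$

Hence every sufficiently late interval of length $1/4$ contains a time at which $q$ is small in $H^1$ and from which the energy inequality holds. From such a time, $y$ coincides with a strong solution for one unit of time. By smoothing, $q$ is small in $H^4$ on the second half of this interval. This proves convergence. The same energy estimate for the linearized equation gives the spectral bound. ∎

### 4.2. The feedback

Let $0<\varepsilon<\varepsilon_0$, and let $u_\star$ be given by Theorem 3.5 with $\epsilon\le\varepsilon/2$.

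**Definition 4.2.** A *return path* to a steady state $\widehat y$ of zero mean is a continuous map $[0,1]\ni s\mapsto(v_s,\lambda_s)\in E\times[0,1]$ such that:

- $\Pi(v_s,\lambda_su_\star)=v_s$ and $|v_s|_E\le R-1$;
- $\lambda_0=\lambda_1=0$, and $\lambda_s>0$ for $0<s<1$;
- $v_0=y_*$ is a steady state satisfying (4.1), and $v_1=\widehat y$.

**Theorem 4.3.** *If a return path to $\widehat y$ exists, then the conclusions of Theorem 1.1 hold for $\widehat y$.*

*Proof. Step 1: following the path.* Each $v_s$ with $0<s<1$ is stabilizable by Theorem 3.5. So is $v_0$. Indeed, by Lemma 4.1(c), the adjoint eigenvectors with $|\mu|\ge1$ at $v_0$ are constant fields, and the argument of Theorem 3.5 applies to them.

For $s<1$, consider the closed-loop map

$$C_s(v)=\Pi\big(v,\lambda_su_\star+\mathcal K_s(v-v_s)\big).$$

In a suitable equivalent norm it is a contraction near $v_s$. The same gain and norm work for nearby parameters. Thus

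$$|C_s^n(v)-v_s|_E\le c_s\vartheta_s^n|v-v_s|_E\qquad\text{if }|v-v_s|_E\le\rho_s.$$

On each compact subinterval of $[0,1)$, we can choose $c_s$, $\vartheta_s<1$, $\rho_s>0$ and a bound for $\|\mathcal K_s\|$ uniformly.

Partition the intervals $[1-2^{-m},1-2^{-m-1}]$ finely enough. This gives parameters $0=s_0<s_1<\dots\to1$ and radii $0<r_i\le\rho_{s_i}$ such that

$$|v_{s_i}-v_{s_{i+1}}|_E\le\tfrac12r_{i+1},\qquad \tfrac\varepsilon2\ge c_{s_i}(1+\|\mathcal K_{s_i}\|)r_i\longrightarrow0.$$

Starting within distance $r_i$ of $v_{s_i}$, apply $C_{s_i}$ for enough periods, at least one, to come within $r_{i+1}/2$ of $v_{s_i}$. Then pass to $i+1$.

If the initial state is within $r_0$ of $y_*$, the resulting inputs satisfy (1.2) and tend to zero, and the sampled states tend to $\widehat y$ in $E$. Lemma 2.3(a) gives convergence in $L^2$ between sampling times. By Lemma 2.5, this is the only weak solution.

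*Step 2: reaching the path.* Since $\frac d{dt}[y]=u$, finitely many periods of switching inputs of size at most $\varepsilon$ change the mean from $[y_0]$ to $[y_*]$. Then set $u=0$ until the first sampling time at which $y\in E$ and $|y-y_*|_E\le r_0$. By Lemma 4.1(c), this time is finite for every weak solution. From then on use Step 1. Existence of closed-loop solutions follows period by period from Lemma 2.5. This proves (1.2) and (1.3).

*Step 3: turning the control off.* Let $\widehat y$ be hyperbolic. Write $E_0=E^{\rm s}\oplus E^{\rm u}$ for the stable and unstable splitting of $M=e^{-TL_{\widehat y}}$. Fix $i$ large, and put $\bar v=v_{s_i}$ and $\bar u=\lambda_{s_i}u_\star$. Choose a small switching input $\bar\phi$ with $\int\bar\phi=-[\bar v]$.

For $m\in\mathbb N\cup\{\infty\}$, consider the schedule that uses $\bar u$ in periods $n<m$, uses $\bar\phi$ in period $m$, and is zero afterwards. Take an orbit with initial mean $[\bar v]$. Write it as $\bar v+q_n$ for $n\le m$, and as $\widehat y+q_n$ for $n>m$. Then $q_n\in E_0$ and

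$$q_{n+1}=Mq_n+\mathcal N_n^m(q_n).$$

The maps $\mathcal N_n^m$ are uniformly $C^1$-small on a small ball. They vanish at zero for $n\ne m$, and $\mathcal N_n^m=\mathcal N_n^\infty$ for $n<m$.

The Lyapunov–Perron construction gives, for each small $q^{\rm s}\in E^{\rm s}$, a unique small bounded orbit with that initial stable component. Its initial unstable component $\varphi_m(q^{\rm s})$ depends continuously on $q^{\rm s}$. The Lyapunov–Perron operator also contracts in the norms with weights $\vartheta^{\pm n}$, for some $\vartheta<1$ close to one. Hence, for finite $m$, these orbits tend exponentially to $\widehat y$, and

$$\sup|\varphi_m-\varphi_\infty|\le C\vartheta^m.$$

The graph of $\varphi_\infty$, translated by $\bar v$, is the $C^1$ local stable manifold of $\bar v$ for $\Pi(\cdot,\bar u)$.

For $v$ near $\bar v$, let $q^{\rm s}+q^{\rm u}$ be the zero-mean part of $v-\bar v$, and set

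$$\Gamma_m(v)=\big([v-\bar v],\ q^{\rm u}-\varphi_m(q^{\rm s})\big)\in\mathbb R^d\times E^{\rm u}.$$

The derivative $\Gamma_\infty'(\bar v)$ is onto, and its kernel is the stable subspace of $\partial_v\Pi(\bar v,\bar u)$.

Let $Y(v,\boldsymbol\phi)$ be the state reached from $v$ after $N$ periods with inputs $\bar u+\phi_1,\dots,\bar u+\phi_N$, where $\phi_j\in\mathcal F$. The quotient system in the proof of Theorem 3.5 is controllable. So, for a suitable $N$, the map $\boldsymbol\phi\mapsto\Gamma_\infty(Y(\bar v,\boldsymbol\phi))$ vanishes at zero and is a submersion there. Restrict it to a subspace on which its derivative is bijective. It then has degree $\pm1$ on a small ball.

By stability of the degree, for a fixed large $m$ and all $v$ sufficiently close to $\bar v$, the equation $\Gamma_m(Y(v,\boldsymbol\phi))=0$ has a solution in this ball. Now modify the feedback as follows. On reaching stage $i$, apply $C_{s_i}$ until the state is that close to $\bar v$. Then apply these $N$ inputs, followed by the schedule with index $m$. The input satisfies (1.2) and vanishes after finite time, and the state converges exponentially. ∎

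## 5. Proofs of Theorems 1.1 and 1.2

We may assume $\varepsilon<\varepsilon_0$. By Theorem 4.3, it remains to construct return paths.

### 5.1. Proof of Theorem 1.1

Take $R_0$ and $y_*$ from Lemma 4.1. Put $U_*=[y_*]$ and $R=|U_*|+R_0+2$, and choose $T$ accordingly. Let $\mathcal O$ be the open ball of radius $R_0+1$ in $E_0$. For $0\le\sigma\le1$, define

$$\Phi_\sigma(q)=\Pi\big(\sigma U_*+q,\ \sigma(1-\sigma)u_\star\big)-\sigma U_*,\qquad q\in\overline{\mathcal O}.$$

Since $\int u_\star=0$, this is a compact analytic homotopy with values in $E_0$.

If the bound $\epsilon$ on $u_\star$ is small enough, there are no fixed points on $\partial\mathcal O$. Otherwise, letting $\epsilon\to0$ and using compactness, we would find a fixed point of $\Pi(\cdot,0)$ whose zero-mean part has norm $R_0+1$. It would be a steady state by Lemma 2.3(c), contradicting Lemma 4.1(a).

By Lemmas 2.3(c) and 4.1(c), the only fixed point of $\Phi_1$ is $y_*-U_*$. The derivative there has spectral radius less than one, so the degree is one. The Leray–Schauder continuation theorem [16] now gives a connected subset of

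$$\mathcal S=\{(\sigma,q)\in[0,1]\times\mathcal O\mid\Phi_\sigma(q)=q\}$$

that meets both $\sigma=1$ and $\sigma=0$.

The operators $I-\Phi_\sigma'(q)$ are Fredholm. By analytic Lyapunov–Schmidt reduction, $\mathcal S$ is locally homeomorphic to a semianalytic subset of a Euclidean space. Such sets are locally path-connected [17]. Thus $\mathcal S$ contains a path $(\sigma_s,q_s)$ with $\sigma_0=1$ and $\sigma_1=0$. Passing to a subpath, we may assume $0<\sigma_s<1$ for $0<s<1$.

Put $v_s=\sigma_sU_*+q_s$ and $\lambda_s=\sigma_s(1-\sigma_s)$. By Lemma 2.3(c), $\widehat y=v_1$ is a steady state of zero mean. So $(v_s,\lambda_s)$ is a return path. ∎

### 5.2. Proof of Theorem 1.2

In this subsection the operators $L_y$ act on fields of zero mean.

**Lemma 5.1.** *Let $\mathbb R\ni a\mapsto y_a\in E$ be analytic. Suppose that, for some $a$, the spectrum of $L_{y_a}$ lies in $\operatorname{Re}\mu>0$. Then $L_{y_a}$ has an eigenvalue on the imaginary axis only for a discrete set of $a$.*

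*Proof.* Let $\Sigma$ be the set of $a$ for which two eigenvalues, possibly equal, have sum zero. It contains the set in question, because the spectrum is invariant under conjugation.

Locally in $a$, the energy estimate places the spectrum in a fixed sector within a half-plane $\operatorname{Re}\mu\ge-c$. So the eigenvalues with $\operatorname{Re}\mu\le c$ lie inside a fixed contour in the resolvent set. The product $\prod_{i,j}(\mu_i+\mu_j)$ over the enclosed eigenvalues, counted with multiplicity, is analytic in $a$. Locally, its zero set is $\Sigma$. Hence $\Sigma$ is either discrete or all of $\mathbb R$, and the hypothesis excludes the latter. ∎

Let $h$ be a shear force as in Theorem 1.2. For each $U=(U',U_d)\in\mathbb R^{d-1}\times\mathbb R$ there is a steady state

$$y^U=U+\sum_{n\in\mathbb Z\setminus\{0\}}\frac{\widehat h(ne_d)}{n^2+iU_dn}\,e^{inx_d}.$$

For $U=0$ this is the laminar flow. For large $|U_d|$ it satisfies (4.1).

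Suppose that $L_{y^U}$ is not injective. It commutes with horizontal translations, so its kernel contains a nonzero field $e^{in'\cdot x'}q(x_d)$. If $n'=0$, then incompressibility and zero mean give $q_d=0$. The equation becomes $-q''+U_dq'=0$, which forces $q=0$. So $n'\ne0$, and $-in'\cdot U'$ is an eigenvalue of $L_{y^{(0,U_d)}}$.

By Lemma 5.1, all such $U$ lie in countably many affine subspaces of codimension two. Each of these lies in a hyperplane through the origin. Choose $U_*$ outside these hyperplanes, with large last component. Then $y_s=y^{(1-s)U_*}$ joins a steady state satisfying (4.1) to the laminar flow, and $L_{y_s}$ is injective for all $s<1$.

Take $R>\max_s|y_s|_E+2$. The imaginary eigenvalues of $L_{y_s}$ are bounded uniformly in $s$, by the energy estimate. For small $T$, therefore, $I-e^{-TL_{y_s}}$ is invertible on $E_0$ for all $s<1$.

The implicit function theorem gives fixed points $v(s,\lambda)$ of $\Pi(\cdot,\lambda u_\star)$ with mean $[y_s]$ and with $v(s,0)=y_s$. They are defined and continuous on a neighborhood of $[0,1)\times\{0\}$. Choose a continuous function $\lambda_s>0$ on $(0,1)$, so small that $v_s=v(s,\lambda_s)$ is defined and

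$$\lambda_s+|v_s-y_s|_E\le s(1-s).$$

Extended to $s=0$ and $s=1$, this is a return path to the laminar flow. ∎

**Remark 5.2.** Lemma 5.1 with $y_a=ay$ shows that the fields $y\in E_0$ for which $L_y$ has no imaginary eigenvalue are dense. They also form an open set. The map $y\mapsto Ay+B(y,y)$, from $E_0$ to the zero-mean fields in $H\cap H^2$, is proper and Fredholm of index zero. As in [10], its regular values are open and dense, and near each of them it has finitely many diffeomorphic inverse branches. Hence, for an open dense set of forces, all steady states of zero mean are hyperbolic. Analytic forces are dense in $H^2$, so the same holds within their class.

## 6. Final comments

For the linear equations of [2], a stronger instability is met by adding actuators. For Navier–Stokes flows on the torus with steady analytic forcing, one point and an arbitrarily small switching input suffice to reach a steady state asymptotically. The cost lies in the length and size of the transient.

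Several questions remain open here. The pulse train is obtained by compactness, so it would be useful to *construct it explicitly* and to estimate the steering time in terms of $\nu$ and $\varepsilon$. We do not know *which steady states are attainable* in general, or whether *one fixed direction* of the force is enough.

Finally, the global argument uses the ability of the torus to store momentum. With no-slip walls, a sufficiently weak force cannot be expected to move a flow out of the basin of a stable steady state. The pulse mechanism of Section 3 acts near the actuator, and it is natural to ask whether Theorem 3.5 extends to *bounded domains* and to *nonanalytic forces*.
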